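\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hyp}[1]{\textbf{\textit{#1}}}

\title{On the Global Convergence of the Randomly Initialized Exponential
Gradient HMP Algorithm for Steering on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a global convergence theorem for the Exponential Gradient
algorithm associated with the Hybrid Minimum Principle (HMP). The systems
considered switch among left invariant vector fields on a compact connected Lie
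group $G$, in a prescribed order and at controlled times. The cost is the
squared bi-invariant distance from the final state to a target. Suppose that
the initial durations are independent and that windows of $\tau$ phases satisfy
a second and fourth moment condition. Then $C\tau(1+aD)\dim G$ phases suffice,
where $a$ bounds the adjoint action of the generators, $D$ is the diameter of
$G$, and $C$ depends only on the moment bounds: with high probability, the same
initial guess gives linear convergence to a global optimum for every target.
For two random generators of $su(N)$, with probability tending to one,
$O(N^2)$ phases suffice if the initial durations are spread over an interval of
polynomial length. This is optimal up to the constant factor. For an interval
of unit length, $O(N^2\log N)$ phases suffice. The analysis rests on a lower
bound for the switching Gramian which holds on a whole ball around the initial
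guess.
\end{abstract}

\section{Introduction}
The Hybrid Minimum Principle (HMP) expresses the derivatives of a hybrid cost
with respect to switching times and states in terms of an adjoint process.
Descent methods built on such formulas are given in \cite{Shaikh,Xu,Egerstedt}.
Taringoo and Caines \cite{TC} derived the HMP for left invariant systems on Lie
groups and introduced the Exponential Gradient (EG-HMP) algorithm. Their
convergence analysis is local. Its hypothesis H1 places the initial guess in a
precompact sublevel set with a single local minimum. This leaves two questions.
Does the algorithm find a global optimum from an uninformed guess? If so, how
many switchings does it need?

Related questions have been studied in motion planning. Sontag \cite{Sontag}
steers driftless systems by concatenating perturbed generic loops, so that the
control grows longer with the iterations. The continuation method, which works
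in an infinite dimensional control space, has been justified for certain
systems on compact Lie groups and for strongly bracket generating systems
\cite{Chitour1,Chitour2}. Gassiat and Suciu \cite{GS} prove almost sure
convergence of the gradient flow from a Brownian initial control for systems
which are nilpotent of step two.

The number of switchings has received most attention in quantum control. Kiani,
Lloyd and Maity \cite{KLM} observed numerically that gradient descent on the
durations of two alternating random Hamiltonians reaches a target in $U(N)$
once there are $N^2$ durations. Larocca et al.\ \cite{Larocca} relate such
thresholds to the dimension of the Lie algebra by means of rank bounds. For
ground state problems, You, Chakrabarti and Wu \cite{You} prove convergence
with polynomially many parameters when the trainable phases are separated by
Haar random group elements. The convergence theorem of Wiedmann et al.\
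\cite{Wiedmann} requires a parametrization which is a submersion everywhere.
This fails for an alternating product when $\dim G>2$, since its derivative at
the origin has rank at most two.

In this paper we answer both questions for the Mayer problem of steering a
switched left invariant system to a target in a compact group. Hypothesis H1 is
replaced by a moment condition on the random initial guess which does not
involve the target (Theorem \ref{main}). The condition holds, with explicit
constants, for every generating pair of a compact simple Lie algebra (Theorem
\ref{simple}). For most pairs in $su(N)$, with $N$ large and widely spread
initial durations, a constant multiple of $\dim G$ phases is enough (Theorem
\ref{sun}). With fewer than $\dim G$ phases almost no target is reachable. We
know of no earlier convergence theorem for alternating products in which the
number of phases is linear in the dimension.

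The passage from a Gramian bound to convergence is the standard
Polyak--{\L}ojasiewicz argument, in the form used in \cite{Oymak}. The
difficulty is to keep the Gramian bounded below along the iteration. The
transported generators turn through angles of order one, so the Gramian cannot
be treated as a small perturbation of its initial value. We use the small ball
method \cite{KM}, in its conditional form \cite{Simchowitz}, together with
Gaussian smoothing and a relative entropy bound as in \cite{Oliveira}. The new
step is to smooth the durations as well as the adjoint variable, and then to
remove the smoothing in a seminorm adapted to the trajectory (Lemma
\ref{stab}). The seminorm is constructed by the iteration of Rubio de Francia
\cite{RdF}.

The results concern controlled switching, with one generator per discrete state
and no running cost. They establish the order of the threshold seen in
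\cite{KLM}, but not its exact value. They use the Riemannian distance, where
\cite{KLM} uses the Frobenius distance. The absolute constants are large and
have not been optimized. The last part of the paper applies the theory to a
fleet of satellites which share one switching signal.

\section{Hybrid Systems on Lie Groups}
Let $G$ be a compact connected Lie group of dimension $n$ with identity $e$.
Its Lie algebra $\Lie$ carries an $\Ad$-invariant inner product. Let $d$ be the
associated bi-invariant distance and $D$ the diameter of $G$. Euclidean norms
are denoted by $|\cdot|$ and operator norms by $\|\cdot\|$. For a positive
semidefinite operator $\Sigma$ on $\Lie$ we write
$|z|_\Sigma^2=\langle z,\Sigma z\rangle$.

\subsection{Controlled Switching}
\begin{definition}
A \textit{left invariant hybrid system with controlled switching} is given by
generators $F_q\in\Lie$, $q\in Q$, and a sequence $q_1,\dots,q_L$ of discrete
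states. Put $X_j=F_{q_j}$. To a vector $s\in\R^L$ of \textit{signed durations}
corresponds the trajectory which, in its $j$th phase, follows the left
invariant vector field $\mathrm{sign}(s_j)X_j$ for the time $|s_j|$. Its
\textit{switching states} are
\begin{equation}
g_0=e,\qquad g_j(s)=e^{s_1X_1}\cdots e^{s_jX_j},\quad 1\le j\le L.
\end{equation}
For a target $g_f\in G$, the \textit{Mayer steering problem} is to minimize
\begin{equation}
v(s)=\tfrac12\,d(g_L(s),g_f)^2 .
\end{equation}
\end{definition}

By left invariance there is no loss in starting at $e$. In Theorem \ref{sun}
and Section \ref{sat} all durations stay positive, so those results also apply
to vector fields which cannot be reversed. Throughout the paper we assume:

\smallskip
\hyp{A1}: $|X_j|=1$ and $\|\ad_{X_j}\|\le a$ for all $j$, where $a>0$.
\smallskip

For $i\le j$ define the \textit{transported generators}
\begin{equation}
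Y_{i,j}(s)=\Ad\big(e^{s_iX_i}\cdots e^{s_{j-1}X_{j-1}}\big)X_j,
\qquad Y_j(s)=Y_{1,j}(s).
\end{equation}
They are unit vectors, their adjoint operators have norm at most $a$, and
$Y_{i,j}$ depends only on $s_i,\dots,s_{j-1}$. Since
$g_{j-1}e^{\delta_jX_j}=e^{\delta_jY_j}g_{j-1}$, induction on $j$ gives the
state variation
\begin{equation}\label{var}
g_j(s+\delta)=e^{\delta_1Y_1(s)}\cdots e^{\delta_jY_j(s)}\,g_j(s),
\qquad \delta\in\R^L .
\end{equation}

\subsection{The Adjoint Process and the Switching Gramian}
Given $s$, choose $\lambda\in\Lie$ of least norm such that
$g_L(s)=e^\lambda g_f$. Then $|\lambda|=d(g_L(s),g_f)$. On the cut locus any
such choice may be made. The adjoint process along the trajectory $g(t)$ is
$\lambda(t)=\Ad(g(t))^{-1}\lambda$, and the Hamiltonian of the $j$th phase is
the constant
\begin{equation}
H_j=\langle\lambda(t),X_j\rangle=\langle\lambda,Y_j(s)\rangle .
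\end{equation}
With free switching times and a free final time, the Hamiltonian conditions of
the HMP read $H_1=\dots=H_L=0$. We set $\nabla v(s):=(H_1,\dots,H_L)$. Then
\begin{equation}\label{gram}
|\nabla v(s)|^2=\langle\lambda,\Gamma(s)\lambda\rangle,\qquad
\Gamma(s):=\sum_{j=1}^LY_j(s)Y_j(s)^T .
\end{equation}
We call $\Gamma$ the \textit{switching Gramian}. The next lemma shows in
particular that $\nabla v$ is the gradient wherever $v$ is differentiable.

\begin{lemma}\label{descent}
Let $\beta=(1+aD)L$. For all $s,\delta\in\R^L$,
\begin{equation}\label{taylor}
v(s+\delta)\le v(s)+\langle\nabla v(s),\delta\rangle+\tfrac\beta2|\delta|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $A=\sum_j\delta_jY_j$ and
$\zeta(\theta)=e^{\theta\delta_1Y_1}\cdots e^{\theta\delta_LY_L}$. The curve
$e^{-\theta A}\zeta(\theta)$ has speed
\[
|\dot\zeta\zeta^{-1}-A|\le a\theta\sum_{i<j}|\delta_i\delta_j|
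\le \tfrac12a\theta L|\delta|^2 .
\]
Hence $d(\zeta(1),e^A)\le r:=aL|\delta|^2/4$. The exponential map is
$1$-Lipschitz, because its differential is an average of isometries. Therefore
$d(e^Ae^\lambda,e)=d(e^\lambda,e^{-A})\le|\lambda+A|$. By (\ref{var}), the
number $d'=d(g_L(s+\delta),g_f)$ satisfies $d'\le|\lambda+A|+r$. Since
$d'\le D$, it follows that $d'^2\le|\lambda+A|^2+2Dr$, both when $d'\ge r$ and
when $d'<r$. Expanding the square and using $|A|^2\le L|\delta|^2$ gives
(\ref{taylor}).
\end{IEEEproof}

\section{Exp-Gradient HMP Algorithm}
\begin{definition}(\textit{EG-HMP Algorithm})
Starting from $s^0\in\R^L$, set
\begin{equation}
s^{k+1}=s^k-\theta_k\nabla v(s^k),\qquad k\ge0 .
\end{equation}
Thus each increment $g_{j-1}^{-1}g_j$ between switching states is multiplied by
$\exp(-\theta_kH_jX_j)$.
\end{definition}

The step lengths are subject to the following hypothesis.

\smallskip
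\hyp{A2}: There is $\theta_*>0$ such that, for all $k$, $\theta_k\ge\theta_*$
and $v(s^{k+1})\le v(s^k)-\frac12\theta_k|\nabla v(s^k)|^2$.
\smallskip

By Lemma \ref{descent}, \hyp{A2} holds for any constant step of at most
$1/\beta$, and for backtracking from a fixed trial step. It also holds for the
rule of \cite{TC}, applied on the group $\R^L$ with $\beta$ times the Euclidean
inner product. That rule follows the descent curve while the cost does not
increase, for at most one unit of parameter. By (\ref{taylor}) the function
$v-\frac\beta2|\cdot|^2$ is concave, so $v(s-\theta\nabla v(s))$ is
nonincreasing for $0\le\theta\le1/\beta$ and the rule selects
$\theta_k=1/\beta$.

Some condition on $s^0$ is needed. For example, $s=0$ is stationary whenever
$\lambda$ is orthogonal to all the generators. We ask that $\tau$ consecutive
phases spread a generator over $\Lie$.

\smallskip
\hyp{A3}: The coordinates of $s^0$ are independent random variables. There are
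an integer $\tau\ge1$ and a number $\kappa\ge1$ such that, for every
$\tau<j\le L$, every fixed $y\in\R^L$ and every unit vector $\mu\in\Lie$,
\begin{equation}\label{phi}
\phi=\sqrt n\,\langle\mu,Y_{j-\tau,j}(s^0+y)\rangle
\quad\text{satisfies}\quad \E\phi^2\ge1/\kappa,\quad\E\phi^4\le\kappa .
\end{equation}

The main result is the following. Its proof occupies the rest of this section.

\begin{theorem}\label{main}
Assume \hyp{A1} and \hyp{A3}. There are constants $c,C>0$, depending only on
$\kappa$, with the following property. If
\begin{equation}\label{size}
L\ge C\,\tau\,(1+aD)\,n,
\end{equation}
then with probability at least $1-e^{-cL/\tau}$ the initial guess $s^0$ is such
that, for every target $g_f\in G$ and all step lengths satisfying \hyp{A2}:

(i) $v(s^{k+1})\le(1-c\,\theta_kL/n)\,v(s^k)$ for all $k$;

(ii) $\sum_k|s^{k+1}-s^k|\le CD\sqrt{n/L}$;

(iii) $s^k$ converges to a point $s^*$ with $g_L(s^*)=g_f$.
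\end{theorem}

With $\theta_k=1/\beta$, the cost falls by a factor $\varepsilon$ within
$c^{-1}(1+aD)\,n\ln(1/\varepsilon)+1$ iterations.

\subsection{Random Variation of the Durations}
The first lemma holds at every $s$ and does not use \hyp{A3}. It provides one
seminorm of bounded trace in which a small random change of the durations makes
a small \textit{relative} change in every transported generator of a block.

\begin{lemma}\label{stab}
Consider a block of at most $m$ consecutive indices with first index $i$, and
write $Z_j=Y_{i,j}$ for $j$ in the block. Let $\xi\sim N(0,\sigma^2I_L)$ and
$0<\eta\le1$, where $6ma^2\sigma^2\le\eta^2$. For every $s\in\R^L$ and every
unit vector $\lambda\in\Lie$ there is a symmetric operator
$\Sigma\succeq\lambda\lambda^T$ with $\tr\Sigma\le2$ such that, for all $j$ in
the block,
\begin{equation}\label{rel}
\E\,|Z_j(s+\xi)-Z_j(s)|_\Sigma^2\le\eta^2\,|Z_j(s)|_\Sigma^2 .
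\end{equation}
\end{lemma}
\begin{IEEEproof}
We may take the block to be $\{1,\dots,m\}$. The operators
$R_l=\exp(\xi_l\,\ad_{Z_l(s)})$ are orthogonal and independent. By (\ref{var}),
\[
Z_j(s+\xi)=R_1\cdots R_{j-1}Z_j(s).
\]
Put $O_0=I$ and $O_l=R_l^TO_{l-1}$. Then $O_l-O_{l-1}=M_l+B_l$, where
\[
M_l=(R_l^T-\E R_l^T)O_{l-1},\qquad B_l=(\E R_l^T-I)O_{l-1}.
\]
The $M_l$ are martingale differences. We have $\|R_l-I\|\le a|\xi_l|$ and
$\E R_l=\exp(\frac12\sigma^2\ad_{Z_l(s)}^2)$. Hence, for $x\in\Lie$,
\begin{equation}\label{incr}
\E|M_lx|^2\le a^2\sigma^2|x|^2,\qquad |B_lx|\le\tfrac12a^2\sigma^2|x| .
\end{equation}
Define a linear map on symmetric operators by
\[
\mathcal T(S)=2\sum_{l=1}^m\E\,M_lSM_l^T+2m\sum_{l=1}^m\E\,B_lSB_l^T .
\]
It preserves positive semidefiniteness. Apply orthogonality to the $M_l$ and
the Cauchy--Schwarz inequality to the $B_l$. This gives
\[
\E\langle x,Z_j(s+\xi)-Z_j(s)\rangle^2
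=\E\Big(\sum_{l<j}\langle(M_l+B_l)x,Z_j(s)\rangle\Big)^2
\le|Z_j(s)|^2_{\mathcal T(xx^T)} .
\]
By (\ref{incr}),
\[
\tr\mathcal T(xx^T)\le\big(2ma^2\sigma^2+\tfrac12m^2a^4\sigma^4\big)|x|^2
\le\tfrac12\eta^2|x|^2 .
\]
Every $S\succeq0$ is a sum of operators $xx^T$, so
\begin{equation}\label{T}
\E|Z_j(s+\xi)-Z_j(s)|_S^2\le|Z_j(s)|_{\mathcal T(S)}^2,\qquad
\tr\mathcal T(S)\le\tfrac12\eta^2\,\tr S .
\end{equation}
Now let
\[
\Sigma=\sum_{k\ge0}\eta^{-2k}\,\mathcal T^k(\lambda\lambda^T).
\]
The series converges, $\tr\Sigma\le2$, and $\Sigma\succeq\lambda\lambda^T$.
Moreover
$\mathcal T(\Sigma)=\eta^2(\Sigma-\lambda\lambda^T)\preceq\eta^2\Sigma$. Taking
$S=\Sigma$ in (\ref{T}) proves (\ref{rel}).
\end{IEEEproof}

\subsection{A Uniform Bound for the Switching Gramian}
\begin{theorem}\label{gramian}
Assume \hyp{A1} and \hyp{A3}. There is $c\in(0,1]$, depending only on $\kappa$,
such that if $L\ge\tau n/c$ then, with probability at least $1-e^{-cL/\tau}$,
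\begin{equation}\label{ball}
\Gamma(s)\succeq c\,\frac Ln\,I\qquad\text{for all $s$ with}\quad
|s-s^0|\le\frac c{a\tau}\sqrt{\frac Ln}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Define, in this order, constants depending only on $\kappa$:
\[
p=\frac1{8\kappa^3},\quad \epsilon=\frac p{128},\quad
\Lambda=\frac{3\kappa}{\epsilon^{3/2}},\quad
\eta^2=\frac{\epsilon}{32\kappa(1+\Lambda^2)},\quad
K=\Big\lceil\frac{32}{p\eta^2}\Big\rceil,
\]
\[
c=\min\Big\{\frac1K,\ \frac p{1024\kappa},\
\Big(\frac{p\eta^2}{192K}\Big)^{1/2}\Big\}.
\]
Put $M=K\tau n$ and $\sigma^2=\eta^2/(12Ma^2)$. Since $L\ge M$, we can divide
$\{1,\dots,L\}$ into $B=\lfloor L/M\rfloor$ consecutive blocks with lengths
between $M$ and $2M$. Let $i_b$ be the first index of block $b$, and put
$Z_j=Y_{i_b,j}$ for $j$ in that block. Let $J$ be the set of indices left after
the first $\tau$ of each block are deleted. Then $|J|\ge L/2$.

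\textit{Step 1: An exponential moment.}
Let $\omega=(\xi,\mu_1,\nu_1,\dots,\mu_B,\nu_B)\in\R^L\times\Lie^{2B}$. For
$j\in J$ in block $b$, let $\chi_j(s^0,\omega)$ be $1$ if
\begin{equation}\label{chi}
n\langle\mu_b,Z_j(s^0+\xi)\rangle^2\ge\frac{|\mu_b|^2}{2\kappa}
\quad\text{and}\quad
n\langle\nu_b,Z_j(s^0+\xi)\rangle^2\le3\kappa^2|\nu_b|^2,
\end{equation}
and $0$ otherwise.

Fix $\omega$ and condition on $s^0_1,\dots,s^0_{j-\tau-1}$. Then $Z_j$ is the
image of $Y_{j-\tau,j}$ under a fixed orthogonal map, so (\ref{phi}) applies.
By the Paley--Zygmund inequality, the first condition in (\ref{chi}) holds with
probability at least $1/(4\kappa^3)$. By Markov's inequality, the second fails
with probability at most $1/(9\kappa^3)$. Thus $\chi_j=1$ with conditional
probability at least $p$, and the conditional mean of $e^{-\chi_j}$ is at most
$e^{-p/2}$.

For $j'\le j-\tau$, the variable $\chi_{j'}$ is determined by
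$s^0_1,\dots,s^0_{j-\tau-1}$. The last bound can therefore be iterated within
each residue class modulo $\tau$. H\"older's inequality over the $\tau$ classes
gives
\begin{equation}\label{expmom}
\E\exp\Big(-\frac1\tau\sum_{j\in J}\chi_j\Big)\le e^{-p|J|/(2\tau)}
\le e^{-pL/(4\tau)} .
\end{equation}

\textit{Step 2: Change of measure.}
Let $\Pi$ be the law under which the components of $\omega$ are independent and
\[
\xi\sim N(0,\sigma^2I_L),\qquad \mu_b\sim N(0,\eta^2I/n),\qquad
\nu_b\sim N(0,I/n).
\]
By (\ref{expmom}), Fubini's theorem and Markov's inequality, with probability
at least $1-e^{-pL/(8\tau)}\ge1-e^{-cL/\tau}$ we have
\[
\int\exp\Big(-\frac1\tau\sum_{j\in J}\chi_j(s^0,\omega)\Big)\,d\Pi(\omega)
\le e^{-pL/(8\tau)} .
\]
Fix such an $s^0$ for the rest of the proof. Write $\KL$ for relative entropy.
The inequality $\int f\,d\Pi'\le\KL(\Pi'|\Pi)+\ln\int e^f\,d\Pi$ shows that,
for every probability measure $\Pi'$,
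\begin{equation}\label{dv}
\sum_{j\in J}\Pi'(\chi_j=1)\ge\frac{pL}8-\tau\,\KL(\Pi'|\Pi).
\end{equation}

Let $s=s^0+\delta$ lie in the ball (\ref{ball}), and let $\lambda$ be a unit
vector. The unit vectors $\lambda_b=\Ad(g_{i_b-1}(s))^{-1}\lambda$ satisfy
\begin{equation}\label{loc}
\langle\lambda,Y_j(s)\rangle=\langle\lambda_b,Z_j(s)\rangle
\qquad\text{for $j$ in block $b$}.
\end{equation}
Let $\Sigma_b$ be given by Lemma \ref{stab} for block $b$, the point $s$ and
the vector $\lambda_b$, with $m=2M$. Choose for $\Pi'$ the law under which the
components of $\omega$ are independent and
\[
\xi\sim N(\delta,\sigma^2I_L),\qquad \mu_b\sim N(\lambda_b,\eta^2I/n),\qquad
\nu_b\sim N(0,\Sigma_b+I/n).
\]
The formula for the relative entropy of Gaussian laws gives
\[
\KL(\Pi'|\Pi)\le\frac{|\delta|^2}{2\sigma^2}
+\sum_{b=1}^B\Big(\frac n{2\eta^2}+\frac n2\tr\Sigma_b\Big)
\le\frac{6K\tau na^2|\delta|^2}{\eta^2}+\frac L{K\tau\eta^2}
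\le\frac{pL}{16\tau}.
\]
The sum in (\ref{dv}) is therefore at least $pL/16$. It follows that at least
$pL/32$ indices $j\in J$ satisfy
\begin{equation}\label{good}
\Pi'(\chi_j=1)\ge p/32=4\epsilon .
\end{equation}

\textit{Step 3: Removal of the smoothing.}
Let $j$ satisfy (\ref{good}) and lie in block $b$. Write $\Sigma=\Sigma_b$,
$Z=Z_j(s)$ and $\tilde Z=Z_j(s^0+\xi)$. Probabilities and means in this step
refer to $\Pi'$. We first show that
\begin{equation}\label{Zsmall}
\sqrt n\,|Z|_\Sigma\le\Lambda .
\end{equation}
We may suppose $|Z|_\Sigma>0$. By (\ref{rel}), the event
$|\tilde Z|_\Sigma<\frac12|Z|_\Sigma$ has probability at most
$4\eta^2\le\epsilon$. Since $\E|\nu_b|^2\le3$, the event $|\nu_b|^2>3/\epsilon$
has probability at most $\epsilon$. By (\ref{good}) and the second condition in
(\ref{chi}), with probability at least $2\epsilon$ we have both
\[
|\tilde Z|_\Sigma\ge\tfrac12|Z|_\Sigma\qquad\text{and}\qquad
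\sqrt n\,|\langle\nu_b,\tilde Z\rangle|\le3\kappa/\sqrt\epsilon .
\]
Given $\xi$, the variable $\langle\nu_b,\tilde Z\rangle$ is a centered Gaussian
with standard deviation at least $|\tilde Z|_\Sigma$. A standard Gaussian lies
in $[-t,t]$ with probability at most $t$. Hence
$2\epsilon\le6\kappa/(\sqrt{\epsilon n}\,|Z|_\Sigma)$, which is (\ref{Zsmall}).

Next put
$\Delta=\sqrt n\,(\langle\mu_b,\tilde Z\rangle-\langle\lambda_b,Z\rangle)$.
Using $|\tilde Z|=1$, $\lambda_b\lambda_b^T\preceq\Sigma$, (\ref{rel}) and
(\ref{Zsmall}), we obtain
\[
\E\Delta^2=\eta^2+n\,\E\langle\lambda_b,\tilde Z-Z\rangle^2
\le\eta^2(1+\Lambda^2)=\frac\epsilon{32\kappa}.
\]
So $\Delta^2>1/(32\kappa)$ has probability at most $\epsilon$. Also
$|\mu_b|<\frac12$ has probability at most $4\eta^2\le\epsilon$. By
(\ref{good}), some outcome avoids both events and has $\chi_j=1$. For this
outcome the first condition in (\ref{chi}) gives
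\[
\sqrt n\,|\langle\lambda_b,Z\rangle|\ge(8\kappa)^{-1/2}-(32\kappa)^{-1/2}
=(32\kappa)^{-1/2}.
\]
The left side does not depend on the outcome. Summing over the indices which
satisfy (\ref{good}) and using (\ref{loc}), we find
\[
\langle\lambda,\Gamma(s)\lambda\rangle\ge\frac{pL}{32}\cdot\frac1{32\kappa n}
\ge c\,\frac Ln .
\]
Since $s$ and $\lambda$ were arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Convergence Analysis}
\begin{IEEEproof}[Proof of Theorem \ref{main}]
Take $c$ from Theorem \ref{gramian}, and put $C=2c^{-3/2}$ and $w=cL/n$. By
(\ref{size}), Theorem \ref{gramian} applies and the radius in (\ref{ball}) is
at least $2D/\sqrt w$. Suppose that (\ref{ball}) holds. This event does not
involve the target.

Let $d_k=d(g_L(s^k),g_f)$. If $d_k=0$, the sequence is constant from then on.
If $d_k>0$ and $s^k$ lies in the ball, then $|\nabla v(s^k)|\ge\sqrt w\,d_k$ by
(\ref{gram}). Together with \hyp{A2} this gives (i) at step $k$, and also
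\[
d_k(d_k-d_{k+1})\ge v(s^k)-v(s^{k+1})
\ge\tfrac12\sqrt w\,d_k\,|s^{k+1}-s^k| .
\]
Thus $|s^{k+1}-s^k|\le2(d_k-d_{k+1})/\sqrt w$. These bounds telescope. By
induction, every iterate lies in the ball and the total length of the path is
at most $2D/\sqrt w$. This proves (i) and (ii). The sequence converges by (ii),
and its limit has zero cost by (i), since $\theta_k\ge\theta_*$.
\end{IEEEproof}

The Gramian bound also makes the HMP a sufficient condition near $s^0$.

\begin{corollary}
Suppose that (\ref{ball}) holds. For every target, a point of the ball at which
$H_1=\dots=H_L=0$ is a global minimum of $v$. For any terminal cost
$h:G\to\R$, a local minimum of $h\circ g_L$ in the ball is mapped by $g_L$ to a
local minimum of $h$.
\end{corollary}
\begin{IEEEproof}
By (\ref{gram}), the Hamiltonians vanish only if $\lambda=0$. For the second
statement, $g_L$ is a submersion at each point of the ball, and so is open
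there.
\end{IEEEproof}

\section{Hybrid Systems with Two Discrete States}
In this section the system alternates between two unit generators $F_0,F_1$.
The $s^0_j$ are independent and uniformly distributed on an interval of length
$\ell$. For $k\in\{2,4\}$ let $\pi=\Ad^{\otimes k}$ act on $\Lie^{\otimes k}$,
and let $V_k$ be the orthogonal complement of the invariant tensors. The
moments in (\ref{phi}) are
\begin{equation}\label{mom}
\E\phi^k=n^{k/2}\langle\mu^{\otimes k},
A_{j-\tau}\cdots A_{j-1}X_j^{\otimes k}\rangle,\qquad
A_i=\E\,\pi\big(e^{(s_i^0+y_i)X_i}\big).
\end{equation}
Each $A_i$ is a contraction which fixes the invariant tensors and preserves
$V_k$.

\subsection{Simple Lie Groups}
Let $\Lie$ be simple. Its Killing form is then
$-b\langle\cdot,\cdot\rangle$ for some $b>0$. Put $\Omega_q=d\pi(F_q)$ and
\begin{equation}
\gamma=\min\big\{|\Omega_0z|^2+|\Omega_1z|^2:\
z\in V_k,\ |z|=1,\ k\in\{2,4\}\big\}.
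\end{equation}
If $F_0$ and $F_1$ generate $\Lie$, a tensor annihilated by both is invariant,
so $\gamma>0$.

\begin{theorem}\label{simple}
Let $\Lie$ be simple and generated by $F_0,F_1$. For every $\ell>0$, \hyp{A3}
holds with
\begin{equation}\label{taukappa}
\kappa=2+\frac{16na^2}b,\qquad
\tau=2\Big\lceil\frac{24+32a^2\ell^2}{\gamma\ell^2}\,\ln(2n^2)\Big\rceil .
\end{equation}
Hence Theorem \ref{main} applies to every such system once $L$ satisfies
(\ref{size}).
\end{theorem}
\begin{IEEEproof}
We first compute the moments under Haar measure. Let
$f(g)=\langle\mu,\Ad(g)X_j\rangle$. Irreducibility of $\Ad$ gives
$\int f^2=1/n$, and the gradient of $f$ has norm at most $a$. The Ricci
curvature of $G$ is $b/4$, so by the Lichnerowicz bound the first nonzero
eigenvalue of the Laplacian is at least $b/4$. The Poincar\'e inequality
applied to $f^2$ yields
\[
\int f^4\le\Big(\int f^2\Big)^2+\frac{16a^2}b\int f^2
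=\frac1{n^2}\Big(1+\frac{16na^2}b\Big).
\]
By (\ref{mom}), it remains to show that $A_{j-\tau}\cdots A_{j-1}$ has norm at
most $1/(2n^2)$ on $V_k$.

If $X_i=F_q$, then $A_i$ is the product of an orthogonal operator
$e^{t_i\Omega_q}$ and the symmetric operator
\[
S_q=\frac1\ell\int_{-\ell/2}^{\ell/2}e^{t\Omega_q}\,dt,
\]
and these two commute. Hence $\|A_iA_{i+1}\|=\|S_0S_1\|$ on $V_k$. From
$(\sin x/x)^2\le(1+x^2/3)^{-1}$ and $\|\Omega_q\|\le4a$ we get
\[
S_q^2\preceq I-\frac{\ell^2}{12+16a^2\ell^2}\,\Omega_q^T\Omega_q .
\]
The arithmetic--geometric mean inequality for symmetric matrices \cite{BK} now
gives, on $V_k$,
\[
\|S_0S_1\|\le\tfrac12\|S_0^2+S_1^2\|
\le1-\frac{\gamma\ell^2}{24+32a^2\ell^2}.
\]
Taking $\tau/2$ such factors completes the proof.
\end{IEEEproof}

For a fixed system, (\ref{taukappa}) gives $\tau=O(\ell^{-2})$ when $\ell\le1$.
The initial durations may therefore be as small as $tL^{-1/2}$, with $t$ a
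large constant. The failure probability is then at most $e^{-c't^2}$, where
$c'>0$ depends on the system. This is the diffusive scaling of \cite{GS}. No
restriction on the step of the Lie algebra is needed here, but the probability
obtained is less than one.

\subsection{Random Systems on $SU(N)$}
Let $G=SU(N)$ with $\langle X,Y\rangle=\tr(X^*Y)/N$. Then $n=N^2-1$ and
$b=2N^2$. Every element of $G$ has a traceless logarithm whose eigenangles lie
in an interval of length $2\pi$, so $D\le2\pi$.

Let $F_0,F_1$ be independent and uniform on the unit sphere of $su(N)$.
Equivalently, they are normalized traceless parts of matrices from the Gaussian
Unitary Ensemble (GUE), multiplied by $\mathrm i$. We say that a property holds
for \textit{most pairs} if its probability tends to one as $N\to\infty$. The
spectral distribution of $-\mathrm iF_q$ tends to the semicircle law and its
norm tends to $2$, see \cite{AGZ}. Thus \hyp{A1} holds with $a=5$ for most
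pairs, and then $\beta\le33L$.

\begin{theorem}\label{sun}
There are absolute constants $c_0,C_0>0$ such that most pairs in $su(N)$ have
the following property. Let the $s_j^0$ be independent and uniform on
$[1,1+\ell]$, let $\theta_k=1/(33L)$, and suppose that either

(i) $\ell\ge N^{16}$ and $L\ge C_0N^2$, or

(ii) $\ell\ge1$ and $L\ge C_0N^2\ln N$.

\noindent Then, with probability at least $1-e^{-c_0N^2}$ over $s^0$, for every
target $g_f\in SU(N)$ and every $k$,
\begin{equation}
d(g_L(s^k),g_f)\le2\pi\,e^{-c_0k/N^2},\qquad \min_js_j^k\ge\tfrac12 .
\end{equation}
Conversely, for any pair and any $L<N^2-1$, the reachable targets have Haar
measure zero.
\end{theorem}

We prove this by verifying \hyp{A3} in three lemmas. The first two concern the
maximal tori of the generators. That alternating random diagonal unitaries mix
rapidly was shown for complementary bases in \cite{Nakata}.

Let $(u_j)$ and $(w_l)$ be orthonormal eigenbases of $F_0$ and $F_1$. Let
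$T_0,T_1\subset U(N)$ be the groups of unitaries which are diagonal in these
bases. Define
\[
W_{jl}=|u_j^*w_l|^2,\qquad \rho=\|W-\mathbf 1\mathbf 1^T/N\| .
\]
The matrix $W$ is doubly stochastic, so $\rho\le1$. Let $P_q$ be the orthogonal
projection of $\Lie^{\otimes k}$ onto the $T_q$-invariant tensors.

\begin{lemma}\label{tori}
On $V_2$ we have $\|P_0P_1\|\le4\rho+2N^{-1/2}$. Moreover $\E\rho^4\le32/N$.
\end{lemma}
\begin{IEEEproof}
After complexification, $\Lie^{\otimes2}$ is the space of operators on
$sl(N,\mathbb C)$ with the Hilbert--Schmidt norm. In this proof matrices carry
the unnormalized trace inner product. Let $p_q$ be the orthogonal projection
onto the traceless matrices which are diagonal in the $q$th basis. Then
$\|p_0p_1\|=\rho$.

The range of $P_q$ is an orthogonal sum $\mathcal C_q\oplus\mathcal R_q$. Here
$\mathcal C_q$ consists of the operators $S=p_qSp_q$. The space $\mathcal R_q$
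has as an orthonormal basis the rank one projections onto the root vectors,
which are $E_{jm}=u_ju_m^*$ for $q=0$ and $w_jw_m^*$ for $q=1$, with $j\ne m$.
We estimate the four blocks of the map
$P_0:\mathcal C_1\oplus\mathcal R_1\to\mathcal C_0\oplus\mathcal R_0$.

The block $\mathcal C_1\to\mathcal C_0$ is $S\mapsto p_0Sp_0$ and has norm at
most $\rho^2$. For $j\ne m$ we have
$|p_1E_{jm}|^2=(WW^T)_{jm}\le N^{-1}+\rho^2$. Hence, for $S\in\mathcal C_1$,
\[
\sum_{j\ne m}|\langle E_{jm},SE_{jm}\rangle|^2
\le\sum_{j\ne m}|p_1E_{jm}|^2\,|SE_{jm}|^2
\le(N^{-1}+\rho^2)\,\|S\|_{HS}^2 .
\]
So the block $\mathcal C_1\to\mathcal R_0$ has norm at most $N^{-1/2}+\rho$.
Exchanging the tori and taking adjoints gives the same bound for
$\mathcal R_1\to\mathcal C_0$. The block $\mathcal R_1\to\mathcal R_0$ is a
submatrix of $W\otimes W$, and $W\otimes W$ is within $\rho$ of a rank one
matrix.

It follows that the second singular value of $P_0P_1$ is at most
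$4\rho+2N^{-1/2}$. The invariant tensors form a line which is fixed by both
projections, so this singular value is the norm on $V_2$.

For the second statement we use
$\rho^4\le\sum_{j,m}((WW^T)_{jm}-1/N)^2$. The matrix $(u_j^*w_l)$ may be taken
Haar distributed. Put $r_j=\sum_lW_{jl}^2\in[1/N,1]$. The moments of the
uniform law on the complex sphere give $\E r_j=2/(N+1)$ and
$\E r_j^2\le N\sum_l\E W_{jl}^4\le24/N^2$. The terms with $j=m$ thus contribute
at most $24/N$.

Given row $j$, a row $m\ne j$ is uniform on the unit sphere of the orthogonal
complement. On that complement $(WW^T)_{jm}$ is a Hermitian form with trace
$1-r_j$ and squared Hilbert--Schmidt norm at most $r_j$. Its conditional mean
is $(1-r_j)/(N-1)$, and its conditional variance is at most $r_j/(N(N-1))$.
Hence
\[
\E\big((WW^T)_{jm}-1/N\big)^2\le\frac{2\,\E r_j}{(N-1)^2}.
\]
These terms contribute at most $4/(N-1)\le8/N$.
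\end{IEEEproof}

\begin{lemma}\label{long}
For most pairs, \hyp{A3} holds with $\tau=18$ and $\kappa=3^{73}$ whenever
$\ell\ge N^{16}$.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1.} Let $\bar\phi$ be obtained from $\phi$ by replacing the $18$
exponentials with independent Haar elements of the corresponding tori. Its
moments are given by (\ref{mom}) with $P_{q_i}$ in place of $A_i$. By Lemma
\ref{tori} and Markov's inequality, most pairs have $\rho\le N^{-1/8}$. For
these, uniformly in $\mu$,
\[
|\E\bar\phi^2-1|\le n\,(6N^{-1/8})^{17}=o(1).
\]
Weissler's theorem \cite{Weissler} states that the Fourier multiplier
$3^{-|m|/2}$ is a contraction from $L^2$ to $L^4$ on the circle. This property
passes to products of circles. As a function of the torus angles, $\bar\phi$ is
a trigonometric polynomial whose frequencies have $\ell^1$ norm at most $36$.
Therefore $\E\bar\phi^4\le3^{72}(\E\bar\phi^2)^2$.

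\textit{Step 2.} We compare $A_i$ with $P_{q_i}$. Let $x_1,\dots,x_N$ be the
unordered eigenvalues of the GUE matrix which defines $F_q$. Their density is
proportional to $\prod_{j<l}(x_j-x_l)^2e^{-|x|^2/2}$. Given the other
eigenvalues, the density of $x_j$ is the square of a unit vector in the span of
the first $N$ Hermite functions. These functions are bounded by $1$, so the
conditional density is at most $N$. Hence
$\Prob(|m\cdot x|\le N^{-10})\le2N^{-9}$ for each nonzero $m\in\mathbb Z^N$.

For $k=2,4$, every weight of $\pi$ is a sum of four differences of coordinate
vectors, so there are at most $N^8$ weights. They do not see the trace part of
$x$. The factor by which we divide to normalize $F_q$ is at most $2\sqrt N$ for
most pairs. Thus, for most pairs, $\Omega_q$ acts on every nonzero weight space
by a scalar of modulus at least $N^{-11}$. Averaging over any interval of
length $\ell$ gives
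\[
\|A_i-P_{q_i}\|\le2N^{11}/\ell\le2N^{-5}.
\]
By (\ref{mom}), the second and fourth moments of $\phi$ and $\bar\phi$ differ
by at most $36n^2N^{-5}=o(1)$, uniformly in $\mu$ and $y$.
\end{IEEEproof}

For short intervals we use a theorem of Bordenave and Collins \cite{BC} in the
following form. Let $U_0,U_1$ be independent Haar elements of $U(N)$, let $k$
be fixed, and let $\pi(U)=(U\otimes\bar U)^{\otimes k}$. On the orthogonal
complement of the $U(N)$-invariant vectors,
\begin{equation}\label{bc}
\Big\|\sum_{q=0}^1\big(\pi(U_q)+\pi(U_q)^{-1}\big)\Big\|\to2\sqrt3
\quad\text{in probability as }N\to\infty .
\end{equation}
This representation contains $\Ad^{\otimes k}$, so the upper bound in
(\ref{bc}) applies on $V_k$.

\begin{lemma}\label{gap}
There is an absolute constant $\gamma_0>0$ such that $\gamma\ge\gamma_0$ for
most pairs.
\end{lemma}
\begin{IEEEproof}
By the Riemann--Lebesgue lemma, the image of the semicircle law under
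$x\mapsto tx\bmod2\pi$ tends to the uniform law as $t\to\infty$. Fix $t$ so
that the two distribution functions differ by at most $10^{-3}$.

Write $F_q=\Psi_q\Theta_q\Psi_q^*$, where $\Theta_q$ is diagonal and $\Psi_q$
is Haar distributed and independent of $\Theta_q$. Take the eigenvalues of a
further independent Haar unitary. Place them on a diagonal matrix $\Theta_q'$
so that their angles in $[0,2\pi)$ are ordered like those of $e^{t\Theta_q}$.
The matrices $U_q=\Psi_q\Theta_q'\Psi_q^*$ are independent and Haar
distributed.

With probability tending to one, the empirical distribution functions of both
sets of angles are within $2\cdot10^{-3}$ of the uniform one. Matching angles
then differ by at most $8\pi\cdot10^{-3}<1/32$. Hence
$\|e^{tF_q}-U_q\|\le1/32$, and
$\|\pi(e^{tF_q})-\pi(U_q)\|\le1/4$ for $k=2,4$.

Also with probability tending to one, the norm in (\ref{bc}) is at most $7/2$
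for $k=2,4$. Every unit $z\in V_k$ then satisfies
$\sum_q|\pi(U_q)z-z|^2\ge1/2$, so $|\pi(U_q)z-z|\ge1/2$ for some $q$. For this
$q$,
\[
t\,|\Omega_qz|\ge|\pi(e^{tF_q})z-z|\ge\tfrac14 .
\]
Thus $\gamma\ge1/(16t^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{sun}]
In case (i), Lemma \ref{long} gives \hyp{A3} with absolute $\tau$ and $\kappa$.
In case (ii), Theorem \ref{simple} and Lemma \ref{gap} give \hyp{A3} with
$\kappa=202$ and $\tau=O(\ln N)$, uniformly in $\ell\ge1$. In both cases
$aD\le10\pi$, and \hyp{A2} holds by Lemma \ref{descent}. Choose $C_0$ so large
that (\ref{size}) holds and the bound in Theorem \ref{main}(ii) is at most
$1/2$. Theorem \ref{main} then gives both inequalities. The converse holds
because a smooth image of $\R^L$ has measure zero in a manifold of larger
dimension.
\end{IEEEproof}

\section{Satellite Example}\label{sat}
Consider $r$ satellites, described kinematically as in \cite{TC}, which receive
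the same switching signal. In discrete state $q\in\{0,1\}$, satellite $i$ turns
at the rate $\omega_i$ about its body axis $e_q$, where $e_0,e_1$ are
orthonormal. Each satellite is to be brought to its own prescribed attitude.

Here $G=SO(3)^r$ and $n=3r$. Identify $so(3)$ with $\R^3$ and set
\begin{equation}
\langle X,Y\rangle=\frac1r\sum_{i=1}^rX^i\cdot Y^i,\qquad
F_q=(\omega_1e_q,\dots,\omega_re_q).
\end{equation}
Suppose that the rates are rationally independent, lie in $[\frac12,2]$, and
have mean square one. Then \hyp{A1} holds with $a=2$, and $D=\pi$.

Let the initial durations be independent and uniform on $[1,1+\ell]$, and take
$\tau=2$. As $\ell\to\infty$, the moments in (\ref{phi}) converge to those
obtained with independent uniform rotation angles. The convergence is uniform
in $\mu$ and $y$, since only finitely many nonzero frequencies occur. In the
limit
\[
\phi=\sum_{i=1}^rx_i,\qquad x_i=\sqrt{3/r}\;\omega_i\,\mu^i\cdot z_i,\qquad
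\sum_i|\mu^i|^2=r .
\]
Here $z_i$ is one body axis, rotated by a uniform angle about the other and
then by a uniform angle about its original direction. The $z_i$ are independent
unit vectors with mean zero, and their covariance has the eigenvalues
$\frac12,\frac14,\frac14$. Therefore
\[
\E\phi^2\ge\frac3{16},\qquad
\E\phi^4\le3\Big(\sum_i\sup x_i^2\Big)^2\le432 .
\]
So \hyp{A3} holds with $\tau=2$ and $\kappa=433$ once $\ell$ exceeds a
threshold which depends on the rates.

Theorem \ref{main} now gives absolute constants $c_1,C_1>0$ with the following
property. For such $\ell$ and $L\ge C_1r$, with probability at least
$1-e^{-c_1L}$, the EG-HMP algorithm with step $1/\beta$ converges linearly for
every choice of the $r$ target attitudes. Its limit is a switching signal which
attains all the attitudes exactly, and no phase is shorter than $\frac12$. With
fewer than $3r$ phases, almost no choice of attitudes is attainable by any
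method.

\end{document}
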